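# Converse Analysis for Continuous Alphabet Channels with Side Information: A Sharp Fano Inequality at Small Error Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's inequality bounds the size of a code in terms of the channel capacity alone, but it treats $n$ independent channel uses as a single use. We ask for the least capacity that a memoryless channel, with arbitrary alphabets and side information at the receiver, must have to carry $M$ messages in $n$ uses with error probability $\epsilon$.

For $\epsilon<1/8$, under an explicit lower bound on $M$ and an explicit upper bound on the rate, we prove that the capacity is at least the binary divergence $d\big((1-\epsilon)^{1/n}\,\|\,M^{-1/n}\big)$. When $M$ is an $n$th power, uncoded transmission over a symmetric channel attains equality. Consequently, for $\epsilon<1/8$, codes for a channel of finite capacity $C$ satisfy $\ln M\le nC+\ln\frac1{1-\epsilon}\,\ln n+O(1)$, and the coefficient of $\ln n$ is optimal. Under one moment constraint, the same bound holds with remainder $o(\ln n)$ if the mutual information is weak\* continuous. Without continuity, the excess over $nC$ can be linear in $n$.

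# 1 Introduction

We consider the converse coding problem for memoryless channels with abstract alphabets and side information at the receiver, in the framework of Fozunbal, McLaughlin, and Schafer [1]. Their converse [1, Lem. 4.1] shows that a rate exceeding capacity by a fixed amount forces a positive error probability. It does not say by how much a code with a given length and error probability can exceed capacity. Since the framework admits every alphabet and every kind of side information, it is natural to optimize over the channel as well as the code: *among all such channels of capacity $C$, which one supports the best code of length $n$?*

For one channel use, the answer comes from Fano's inequality. For $n$ uses, that inequality gives

$$nC\ge d\big(1-\epsilon\,\big\|\,M^{-1}\big),$$

which leaves room for $\ln M$ to exceed $nC$ by about $\epsilon nC$. The known refinements depend on more than the capacity. The hypothesis-testing converse [2] and its expansions [3] involve the law of the information density. The strengthened Fano inequality of Liu, van Handel, and Verdú [4] has a term of order $\sqrt n$ and requires, for example, a finite alphabet, bounded densities, or Gaussian noise. For arbitrary alphabets, the strong converse was studied by Augustin [5] and Kemperman [6], and a "medium" converse was proved by Beck and Csiszár [7]. These last results concern the limiting rate.

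In this paper, we show that for $\epsilon<1/8$, and under the conditions (5) on $M$ and on the rate,

$$C\ge d\big((1-\epsilon)^{1/n}\,\big\|\,M^{-1/n}\big).$$

For $M=q^n$, this answers the question exactly. In the stated range, no code on a channel of smaller capacity can match uncoded transmission over the $q$-ary symmetric channel. We then turn to a moment constraint. The weak\* continuity of the mutual information, which serves in [1] to produce a capacity-achieving measure, turns out to keep the excess over $nC$ logarithmic for $\epsilon<1/8$.

Our main tool is a Jensen-type inequality for sums of independent random variables. It is related to the tail problems of Samuels and Feige, recently solved in [8] and [9], and to their identically distributed version, solved in [10]. Those theorems treat nonnegative summands and a hard threshold. Information densities can be unbounded on both sides, and an exact converse requires a soft threshold. One ingredient of our proof, Lemma A.2, is adapted from Ling [9] and from the cap moves of Han and Nie [11]; see also [12].

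Section 2 fixes the model and the notation. Section 3 proves the Jensen-type inequality and applies it to hypothesis testing. Section 4 contains the converse theorems and the examples that show their sharpness. Section 5 lists what remains open, and Appendix A supplies two auxiliary lemmas.

# 2 Setup

Following [1], let $X$, $Y$, and $V$ be the input, output, and side information alphabets. The side information has law $R$. Given $v\in V$, the state has law $Q_v$ and the channel is $W_{Q_v}(\cdot|x)$. The receiver observes both $y$ and $v$, so we write

$$W_x(dy,dv)=W_{Q_v}(dy|x)\,R(dv),\qquad I(P)=\int D(W_x\|PW)\,dP .$$

Thus $I(P)$ is the mutual information $I(P,W_{Q_v}|R)$ of [1]. Successive uses are independent, and there is no feedback. Until Section 4.3, the capacity is $C=\sup_P I(P)$. A peak constraint is included by restricting $X$.

An *$(n,M,\epsilon)$ code* consists of $M$ codewords in $X^n$ and disjoint decoding sets $E_1,\dots,E_M\subseteq(Y\times V)^n$, with average error probability at most $\epsilon$. Our converses therefore also hold for maximum error probability. The codes that we construct have maximum error probability at most $\epsilon$.

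Logarithms are natural, $h$ is the binary entropy, and

$$d(p\|\ell)=p\ln\frac p\ell+(1-p)\ln\frac{1-p}{1-\ell},\qquad \lambda=\ln\frac1{1-\epsilon},\qquad f(t)=(1-e^{-t})_+ .$$

For $0<p\le1$ and $D\ge0$, let $\ell(p,D)$ be the solution in $(0,p]$ of $d(p\|\ell)=D$. It is continuous, increasing in $p$, and strictly decreasing in $D$.

Suppose that $W$ and $T$ are probability measures with $D(W\|T)<\infty$. Under $W$, the *information density* $\iota=\ln\frac{dW}{dT}$ is integrable, with $\mathbb E\iota=D(W\|T)$ and $\mathbb Ee^{-\iota}\le1$. For every event $E$ and every $\gamma>0$,

$$W(E)-\gamma T(E)\le \mathbb E\big[1-\gamma e^{-\iota};E\big]\le\mathbb Ef(\iota-\ln\gamma). \tag{1}$$

# 3 A probabilistic treatment

In this section, we bound the right side of (1) when $\iota$ is a sum of independent terms.

## 3.1 A Jensen inequality on product events

An integrable random variable $\xi$ can be realized as a nonincreasing function of a uniform variable $U$ on $(0,1)$. For $0<p\le1$, define its *upper tail mean*

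$$\bar\xi(p)=\mathbb E[\xi\mid U\le p]=\inf_c\Big\{c+\frac1p\,\mathbb E(\xi-c)_+\Big\}.$$

By the second expression, $\bar\xi(p)$ does not increase if $\xi$ is replaced by a smaller variable or by a conditional expectation.

The function $f$ is concave only on $[0,\infty)$, so Jensen's inequality applies to a sum only after conditioning on its being positive. That conditioning destroys independence. The next theorem shows that, when $\mathbb Ef$ is close to one, we can condition on a product event instead.

**Theorem 3.1 (Jensen's inequality on product events).** *Let $\xi_1,\dots,\xi_n$ be independent and integrable, with sum $\Sigma$. Then*

$$\mathbb Ef(\Sigma)\le\max\Big\{\frac78,\ \sup_{0<p_1,\dots,p_n\le1}\Big(\prod_ip_i\Big)\,f\Big(\sum_i\bar\xi_i(p_i)\Big)\Big\}.$$

*Proof.* Approximate each $\xi_i$ in $L^1$ by its conditional expectations on finite partitions. Since $f$ is Lipschitz and nondecreasing, it suffices to treat finitely valued variables. Realize them as nonincreasing functions of independent uniform variables $U_i$.

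For $y>0$, define $c_i$ by $\mathbb E(\xi_i-c_i)_+=y$, and choose $p_i$ with

$$\mathbb P(\xi_i>c_i)\le p_i\le\mathbb P(\xi_i\ge c_i).$$

Then $p_i>0$. Almost surely, $\xi_i\ge c_i$ on $\{U_i\le p_i\}$ and $\xi_i\le c_i$ on its complement. Hence $\bar\xi_i(p_i)=c_i+y/p_i$. Put

$$p=\prod_ip_i,\qquad m=\sum_i\bar\xi_i(p_i),\qquad K=\frac{24}7y,\qquad \mu=\ln K .$$

We claim that

$$p\Big(1-\frac1K\Big)\ge\frac78\quad\Longrightarrow\quad \mathbb Ef(\Sigma-m+\mu)\le p\Big(1-\frac1K\Big). \tag{2}$$

*Reduction to the claim:* For large $y$, we have $p=1$ and $m=\mathbb E\Sigma$, so

$$p(1-1/K)>7/8\qquad\text{and}\qquad m<\mu .$$

Now decrease $y$. At each of the finitely many values at which some $c_i$ meets an atom of $\xi_i$, pause and lower $p_i$ continuously through its allowed interval. All the quantities above vary continuously along this path.

The first strict inequality fails by the time $K=8$. Stop at the first point where either one becomes an equality. At that point, (2) gives

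$$\mathbb Ef(\Sigma)\le\mathbb Ef(\Sigma-m+\mu)\le p(1-1/K),$$

and the right side equals $7/8$ or $pf(m)$. This proves the theorem, given (2).

*Parameters in the claim:* Assume the hypothesis of (2), and set $\Omega=1/p-1$ and $b=(K-1)/3$. Then $K\ge8$, $y/p\le b$, and $\Omega K\le(K-8)/7$. We also have

$$\ln K+\frac{K-8}7\le\frac{7K}{24}\qquad(K\ge8),$$

as is seen by checking $K=8$ and comparing derivatives. Therefore

$$\mu+\Omega K\le y\le y/p\le b. \tag{3}$$

Let $\zeta_1,\dots,\zeta_n$ be independent, where $\zeta_i$ has the law of $\xi_i-\bar\xi_i(p_i)$ given $U_i\le p_i$. Then $\mathbb E\zeta_i=0$ and $\zeta_i\ge-y/p_i\ge-b$. Write $Z=\sum_i\zeta_i$ and $Z_J=\sum_{i\notin J}\zeta_i$.

*Contribution from outside the product event:* The event $\{i:U_i>p_i\}=J$ has probability $p\,\omega_J$, where $\omega_J=\prod_{j\in J}(1/p_j-1)$. Note that $\sum_{J\ne\emptyset}\omega_J=\Omega$. Given this event with $J\neq\emptyset$, the variable $\Sigma-m$ is stochastically at most $Z_J-y$. Thus

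$$\frac Kp\,\mathbb Ef(\Sigma-m+\mu)\le\mathbb E(K-e^{-Z})_++\sum_{J\ne\emptyset}\omega_J\,\mathbb E(K-e^{y-Z_J})_+ . \tag{4}$$

Let $\varphi(z)=e^{-z}-1+z$ for $z\ge0$, and $\varphi(z)=0$ for $z<0$. This function is convex, and

$$\Omega\,(K-e^{y-z})_+\le\varphi(z)\qquad\text{for all }z.$$

Indeed, for $z\le0$ the left side vanishes because $y\ge\mu$. For $z>0$, we minimize over $z$ and then use (3):

$$\varphi(z)+\Omega e^{y-z}=(1+\Omega e^y)e^{-z}-1+z\ge\ln(1+\Omega e^y)\ge\ln\big(1+\Omega Ke^{\Omega K}\big)\ge\Omega K .$$

Since the $\zeta_i$ are independent and centered, $\mathbb E\varphi(Z_J)\le\mathbb E\varphi(Z)$. Hence the right side of (4) is at most

$$\mathbb E\big[(K-e^{-Z})_++\varphi(Z)\big]\le\mathbb E[K-1+Z;\ Z\ge-\mu]=K-1-a(K-1-L),$$

where $a=\mathbb P(Z<-\mu)$ and $L=\mathbb E[-Z\mid Z<-\mu]$. This proves (2) if $a=0$ or $L\le K-1$.

*The remaining case:* Suppose that $a>0$ and $L>K-1=3b$. Since $\mu\le b$, the number $v=L-\mu$ satisfies $v>2b$ and $L/v\le3/2$. We apply Lemma A.2 with $t=-\mu$, together with the inequality $1-x\ge4^{-x}$ on $[0,1/2]$, to get

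$$a\ge(1-b/v)^{L/b}\ge4^{-L/v}\ge\frac18 .$$

Finally, $\Sigma-m$ is stochastically at most $Z$. Hence $\mathbb Ef(\Sigma-m+\mu)\le1-a\le7/8$, which gives (2). □

## 3.2 Testing between product measures

To apply Theorem 3.1, we need the upper tail means of an information density.

**Lemma 3.1.** *Let $\mathbb Ee^{-\xi}\le1$ and $\mathbb E\xi\le D<\infty$. For $0<p\le1$ and $r=1-p$,*

$$p\,e^{-\bar\xi(p)}\ge\ell(p,D)\qquad\text{and}\qquad p\,\bar\xi(p)\le D+r\ln\frac1r .$$

*Proof.* The case $p=1$ is immediate. Otherwise, put $t=pe^{-\bar\xi(p)}$ and $t'=re^{-\mathbb E[\xi\mid U>p]}$. Jensen's inequality gives $t+t'\le1$. Hence

$$D\ge p\ln\frac pt+r\ln\frac r{t'}\ge d(p\|t),$$

which implies $t\ge\ell(p,D)$. The first inequality in the display, with $t'\le1$, gives the second assertion. □

**Theorem 3.2.** *Let $D(W_i\|T_i)\le D_i<\infty$ for $i=1,\dots,n$, and let $\mathbf W$ and $\mathbf T$ be the corresponding product measures. For every event $E$ and every $\gamma>0$,*

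$$\mathbf W(E)-\gamma\mathbf T(E)\le\max\Big\{\frac78,\ \sup_{0<p_1,\dots,p_n\le1}\Big(\prod_ip_i-\gamma\prod_i\ell(p_i,D_i)\Big)\Big\}.$$

*Proof.* Let $\xi_i$ be the information densities. Apply (1) and Theorem 3.1, absorbing $-\ln\gamma$ into one summand. Since

$$\Big(\prod_ip_i\Big)f\Big(\sum_i\bar\xi_i(p_i)-\ln\gamma\Big)=\Big(\prod_ip_i-\gamma\prod_ip_ie^{-\bar\xi_i(p_i)}\Big)_+,$$

the assertion follows from Lemma 3.1. □

Every value inside the supremum is attained. Take $W_i$ and $T_i$ to be Bernoulli measures with parameters $p_i$ and $\ell(p_i,D_i)$, and take $E=\{(1,\dots,1)\}$. Thus Theorem 3.2 is exact whenever its right side exceeds $7/8$.

# 4 Converse analysis

We now apply these results to codes, first without a moment constraint and then with one.

## 4.1 The sharp Fano inequality

**Theorem 4.1 (Fano's inequality for memoryless channels).** *Let $0<\epsilon<1/8$, and suppose that $n$ and $M$ satisfy*

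$$\ln M\ge\lambda\exp\Big(\frac8{1-8\epsilon}\Big)\qquad\text{and}\qquad \mathsf R\triangleq\frac{\ln M}n\le\max\Big\{\frac1{4\epsilon},\ \ln n\Big\}. \tag{5}$$

*If a channel has an $(n,M,\epsilon)$ code, then its capacity satisfies*

$$C\ge d\big((1-\epsilon)^{1/n}\,\big\|\,M^{-1/n}\big). \tag{6}$$

*If $M=q^n$ for an integer $q$, then some channel and some $(n,M,\epsilon)$ code attain equality.*

*Proof.* Put $p_*=1-r_*=(1-\epsilon)^{1/n}$, $\ell_*=e^{-\mathsf R}$, and $C_*=d(p_*\|\ell_*)$. If $M=q^n$, the $q$-ary symmetric channel with symbol error probability $r_*$ has capacity $C_*$. Uncoded transmission over it has block error probability $\epsilon$. This proves the last assertion.

To prove (6), define

$$w=\ln\frac{p_*(1-\ell_*)}{r_*\ell_*}=\ln\frac{e^{\mathsf R}-1}{e^{\lambda/n}-1},\qquad \kappa=\frac w{1-e^{-w}},\qquad r_1=\epsilon+\frac1w .$$

Since $(e^x-1)/x$ is increasing, (5) gives $w\ge\ln(\ln M/\lambda)\ge8/(1-8\epsilon)$. Hence $\kappa>w>8$ and $r_*\le\epsilon<r_1\le1/8$. We first show that

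$$\ell(p,C_*)\ge\ell_*\,(p/p_*)^\kappa\qquad\text{for }1-r_1\le p\le1. \tag{7}$$

*Reduction of (7) to one endpoint:* For $p<1$, write $\ell=\ell(p,C_*)$ and $u(p)=\ln\frac{p(1-\ell)}{(1-p)\ell}>0$. Implicit differentiation gives

$$\frac{d\ln\ell}{d\ln p}=\frac{u(p)}{1-e^{-u(p)}},$$

which is increasing in $u(p)$. Moreover, $C_*=F(1-p,u(p))$, where

$$F(r,u)=(1-r)u+\ln\big(r+(1-r)e^{-u}\big).$$

The function $F$ is concave in $r$ and strictly increasing in $u>0$, and $F(r_*,w)=C_*$. Suppose that

$$F(r_1,w)\ge F(r_*,w). \tag{8}$$

By concavity, $F(r,w)\ge C_*$ on $[r_*,r_1]$ and $F(r,w)\le C_*$ on $(0,r_*]$. Thus $u(p)\le w$ on $[1-r_1,p_*]$ and $u(p)\ge w$ on $[p_*,1)$. It follows that $\ln\ell-\kappa\ln p$ is minimized on $[1-r_1,1]$ at $p_*$, which is (7).

*Proof of (8):* Suppose first that $\mathsf R\le3w/5$. We have $r_*+p_*e^{-w}=p_*e^{-w}/\ell_*\le e^{\mathsf R-w}$. Since $w>8$,

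$$F(r_1,w)-F(r_*,w)\ge-wr_1+\ln r_1+w-\mathsf R\ge-\frac w8-\ln w+\frac{2w}5\ge0 .$$

Suppose next that $\mathsf R>3w/5$. Then $\epsilon\mathsf R\le1/4$. Otherwise, (5) would give $2<\mathsf R\le\ln n$. The bounds $e^{\mathsf R}-1\ge e^{\mathsf R}/2$ and $e^{\lambda/n}-1\le1/(7n)$ would then give $w\ge\mathsf R+\ln n\ge2\mathsf R$, a contradiction.

Hence $w\epsilon\le5/12$. With $z=1/(e^w-1)$, we obtain

$$w(r_1+r_*+2z)\le1+2w\epsilon+2wz<2 .$$

The inequality $\ln(x/x')\ge2(x-x')/(x+x')$ for $x\ge x'>0$ now yields

$$F(r_1,w)-F(r_*,w)=\ln\frac{r_1+z}{r_*+z}-w(r_1-r_*)\ge0 .$$

*Application to the code:* Suppose that $C<C_*$. Lemma A.1 gives a probability measure $T$ with $D(W_x\|T)\le C$ for all $x$. Let $\mathbf W_m$ be the output law of codeword $m$, and take $\gamma=(1-\epsilon)M/\kappa$. Since the decoding sets are disjoint, averaging over the messages shows that some $m$ satisfies

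$$\mathbf W_m(E_m)-\gamma T^{n}(E_m)\ge(1-\epsilon)\Big(1-\frac1\kappa\Big)>1-r_1\ge\frac78 .$$

By Theorem 3.2 and compactness, there are $p_1,\dots,p_n\in[1-r_1,1]$ such that

$$(1-\epsilon)\Big(1-\frac1\kappa\Big)\le\prod_ip_i-\gamma\prod_i\ell(p_i,C).$$

Put $t=\prod_ip_i/(1-\epsilon)$. Since $\ell(p_i,C)>\ell(p_i,C_*)$, inequality (7) shows that the right side is strictly less than $(1-\epsilon)(t-t^\kappa/\kappa)$. But $t-t^\kappa/\kappa\le1-1/\kappa$ for all $t>0$. This contradiction proves (6). □

The first condition in (5) holds for every $M\ge2$ if $\epsilon\le2\cdot10^{-4}$. It holds for $M\ge25$ if $\epsilon\le10^{-3}$, and for $M\ge2^{87}$ if $\epsilon\le10^{-2}$. For $\epsilon\le10^{-2}$, the second condition allows all rates up to $25$ nats per channel use. Neither condition is needed for the following consequence.

**Corollary 4.1.** *For $0<\epsilon<1/8$ and $C_0<\infty$, there is a constant $c(\epsilon,C_0)$ such that every $(n,M,\epsilon)$ code for every channel of capacity $C\le C_0$ satisfies*

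$$\ln M\le nC+\lambda\ln n+c(\epsilon,C_0).$$

*Proof.* The classical Fano inequality gives $\mathsf R\le\mathsf R_0\triangleq(C_0+\ln2)/(1-\epsilon)$. If (5) fails, then either $M$ is bounded or $\ln n<\mathsf R_0$. In both cases, $\ln M$ is bounded in terms of $\epsilon$ and $C_0$.

If (5) holds, then (6) gives $C\ge(1-r_*)\mathsf R-h(r_*)$. Using $r_*\le\lambda/n$ and $h(r)\le r\ln(e/r)$, we obtain $\ln M\le nC+\lambda\mathsf R_0+\lambda\ln(en/\lambda)$. □

## 4.2 Sharpness

The extremal channel in Theorem 4.1 depends on $n$ and $\epsilon$. With a continuous alphabet, one channel is nearly extremal for all of them.

**Proposition 4.1.** *For every $0<C<\infty$, there is a channel of capacity $C$, with compact input alphabet and weak\* continuous mutual information, that has $(n,M,\epsilon)$ codes with*

$$\ln M\ge nC+\lambda\ln n-\ln\ln n-O(1)\qquad(n\to\infty)$$

*for every fixed $\epsilon\in(0,1)$.*

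*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$. The input is $(\theta,p)\in\mathbb T\times[1/2,1]$, and the output is $\theta+N\in\mathbb T$. With $\ell=\ell(p,C)$, the noise $N$ has density $p/\ell$ on $[0,\ell)$ and $(1-p)/(1-\ell)$ elsewhere.

Every $W_x$ has divergence $C$ from the uniform measure $T$. Hence $I(P)=C-D(PW\|T)$, and a uniform $\theta$ achieves the capacity $C$. The densities are uniformly bounded and depend continuously in $L^1$ on the input. Thus the density of $PW$ depends continuously in $L^1$ on $P$, and $I$ is weak\* continuous.

We use Feinstein's greedy construction. Fix the parameters $p_1,\dots,p_n$ of the $n$ letters, and suppose that the noise vector lies in a set $A\subseteq\mathbb T^n$ with probability at least $1-\epsilon+\eta$. Decode to the first codeword whose translate of $A$ contains the output.

Suppose that $k$ codewords have been chosen and $k\,T^n(A)\le\eta$. The output of a uniformly chosen new codeword falls in the earlier translates with probability at most $\eta$. Hence some new codeword has error probability at most $\epsilon$. The construction therefore reaches

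$$M\ge\eta/T^n(A). \tag{9}$$

Take $\eta=1/\ln n$, $p_i=1-r=(1-\epsilon+\eta)^{1/n}$, and $A=[0,\ell)^n$. Then $nr=\lambda+O(1/\ln n)$. Since $(1-r)\ln(1/\ell)=C+h(r)+r\ln(1-\ell)$ and $\ell\le e^{-C}$, we have

$$n\ln(1/\ell)\ge nC+\lambda\ln n-O(1).$$

The assertion follows from (9). □

The same construction shows that some restrictions on $\epsilon$ and on the rate are necessary. Allow all $p\in(0,1]$, which leaves the capacity unchanged, and note that $\ell(p,C)\le pe^{-C/p}$.

* Let $\epsilon>1/e$. Choose $\ln(1/\epsilon)<\alpha<1$ and $p_i=\alpha/n$. Let $A$ be the event that at least one noise coordinate lies in $[0,\ell)$. Then (9) gives $\ln M\ge nC/\alpha-O(1)$. Thus $1/8$ cannot be replaced by a constant larger than $1/e$ in Corollary 4.1.
* Let $n=2$, $p_1=1-\epsilon+\eta$, and $p_2=1$, and let $A$ be the product of the two arcs. Then (9) gives $\ln M\ge C(1+1/p_1)+\ln\eta$. Inequality (6) would give $\ln M\le2(C+\ln2)/\sqrt{1-\epsilon}$, which is false for small $\eta$ and large $C$. Thus (6) fails at sufficiently high rates.

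## 4.3 Moment constraints and weak\* continuity

Let $g:X\to[0,\infty)$ be Borel measurable, and let $\Gamma>\inf g$. As in [1], let $\mathscr P_{g,\Gamma}(X)$ be the set of input measures with $\int g\,dP\le\Gamma$. In this subsection, $C$ is the supremum of $I$ over $\mathscr P_{g,\Gamma}(X)$, and every codeword must satisfy $\sum_ig(x_i)\le n\Gamma$.

Corollary 4.1 can now fail for any given $\epsilon$. Let $X$ be the set of finite binary strings, and let $g$ be the length, so that $g$ has finite sublevel sets. Let a state known to the receiver erase the input with probability $\epsilon$. Then

$$C\le(1-\epsilon)\big(\Gamma\ln2+1+\ln(1+\Gamma)\big)<\Gamma\ln2$$

for large integers $\Gamma$. Yet one string of length $n\Gamma$, followed by empty strings, conveys $n\Gamma\ln2$ nats with error probability at most $\epsilon$. The next theorem shows that continuity of the mutual information excludes this behavior.

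**Theorem 4.2.** *Suppose that $I$ is weak\* continuous on $\mathscr P_{g,\Gamma}(X)$, and let $0<\epsilon<1/8$. Then every $(n,M,\epsilon)$ code that satisfies the constraint has*

$$\ln M\le nC+(\lambda+o(1))\ln n,$$

*where the term $o(1)$ does not depend on the code.*

*Proof.* We first extract two output measures from the hypothesis, and then adapt their mixture to each codeword.

*Consequence of continuity:* For every $\beta>0$,

$$\sup\Big\{I(P)-\beta\int g\,dP:\ P\text{ finitely supported}\Big\}<\infty. \tag{10}$$

Otherwise, there are measures $P_k$ with $I(P_k)\ge\beta t_k+k$, where $t_k=\int g\,dP_k$. Choose $x_0$ with $\tau=\Gamma-g(x_0)>0$, and put $\theta_k=\tau/(t_k+k)$. For large $k$, the measures $(1-\theta_k)\delta_{x_0}+\theta_kP_k$ belong to $\mathscr P_{g,\Gamma}(X)$, and they converge to $\delta_{x_0}$. By concavity, their mutual information is at least $\tau\min\{\beta,1\}$. This contradicts continuity, since $I(\delta_{x_0})=0$.

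By (10), the capacity is a finite, concave, nondecreasing function of the constraint level on $(\inf g,\infty)$. Let $s\ge0$ be a supergradient at $\Gamma$. Lemma A.1 gives a measure $T$ with

$$D(W_x\|T)\le D(x)\triangleq C+s\,(g(x)-\Gamma)\qquad\text{for all }x.$$

If $s=0$, the unconstrained capacity is $C$, and Corollary 4.1 applies. Assume that $s>0$. Fix $\delta\in(0,1/4)$ and $\epsilon'\in(\epsilon,1/8)$, and put $\lambda'=\ln\frac1{1-\epsilon'}$. By (10) and Lemma A.1, there are a measure $T'$ and a constant $B\ge0$ with

$$D(W_x\|T')\le\tfrac78\big(B+\delta D(x)\big)\qquad\text{for all }x.$$

For $t\ge0$, define $\eta_t=e^{B-(1-\delta)t}$ and $T_t=(T+\eta_tT')/(1+\eta_t)$.

*Upper tail means:* Fix a codeword and write $D_i=D(x_i)\ge0$, so that $\sum_iD_i\le nC$. Let $\xi_i$, $\iota_i$, and $\iota_i'$ be the information densities of $W_{x_i}$ with respect to $T_t$, $T$, and $T'$. Then

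$$\xi_i\le\eta_t+\min\{\iota_i,\ \iota_i'+(1-\delta)t-B\}.$$

Consider any $p_i=1-r_i$ with $\prod_ip_i\ge1-\epsilon'$. Then $p_i\ge7/8$ and $\sum_ir_i\le\lambda'<1$. Apply the second part of Lemma 3.1 to $\iota_i$ and $\iota_i'$, and use $\frac{r_i}{p_i}\ln\frac1{r_i}\le r_i\ln\frac1{r_i}+r_i$. This gives

$$\sum_i\bar\xi_i(p_i)\le nC+n\eta_t+1+\sum_i\Big(r_i\ln\frac1{r_i}+u_i\Big), \tag{11}$$

where

$$u_i=\min\Big\{\frac{r_iD_i}{p_i},\ (1-\delta)(t-D_i)\Big\}.$$

We always have $u_i\le r_it$. This is clear if $D_i>t$. If $D_i\le t$, it follows by averaging the two terms with weights $p_i$ and $r_i$.

We show that, for large $n$, one can choose $t$, depending on the codeword but not on the $p_i$, so that (11) is at most

$$\ln\gamma\triangleq nC+(1+7\delta)\lambda'\ln n+3 .$$

Let $N_j=\#\{i:D_i\ge j\}$. Call the codeword *regular* if

$$N_j\le\big(1+ne^{-(1-\delta)j}\big)\ln^2n\qquad\text{for all integers }0\le j\le2\ln n. \tag{12}$$

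*Regular codewords:* Take $t=(\ln n+B)/(1-\delta)$. Then $n\eta_t=1$, and $t\le(1+2\delta)\ln n$ for large $n$. Put $a_i=\min\{D_i,t\}$ if $r_i\le\delta$, and put $a_i=t$ for the at most $1/\delta$ other indices. Then $u_i\le r_i(a_i+2\delta t)$. By (12), for large $n$,

$$\sum_ie^{a_i}\le\frac{e^t}\delta+\sum_{0\le j\le t}e^{j+1}N_j\le n^{1+3\delta}.$$

The log-sum inequality gives $\sum_ir_i\ln(e^{a_i}/r_i)\le(1+3\delta)\lambda'\ln n+1$. Also, $2\delta t\sum_ir_i\le4\delta\lambda'\ln n$. Hence (11) is at most $\ln\gamma$.

*Other codewords:* Let $j$ violate (12). Then $j\ge1$, since $N_0=n$. Take $t=j-1$. We have

$$n\eta_t\le\frac{e^{B+1}N_j}{\ln^2n},\qquad\sum_iu_i\le t-\frac34N_j,\qquad\sum_ir_i\ln\frac1{r_i}\le\ln n+1 .$$

Since $N_j>\ln^2n$ and $t\le2\ln n$, the bound (11) is at most $nC$ for large $n$.

*Summation over the code:* Let $t(m)$ be the value chosen for codeword $m$, and apply Theorem 3.1 to $\sum_i\xi_i-\ln\gamma$. Choices with $\prod_ip_i\ge1-\epsilon'$ contribute zero to the supremum, and all others contribute at most $1-\epsilon'$. By (1),

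$$\mathbf W_m(E_m)\le1-\epsilon'+\gamma\,T_{t(m)}^{\,n}(E_m).$$

At most $2\ln n+1$ values of $t(m)$ occur. Summing over $m$ gives $M(\epsilon'-\epsilon)\le\gamma\,(2\ln n+1)$. Since $\delta$ and $\epsilon'-\epsilon$ can be arbitrarily small, the theorem follows. □

By Proposition 4.1 with $g=0$, the coefficient $\lambda$ cannot be lowered. Continuity was used only through (10). That condition holds, for example, for power-constrained Gaussian fading channels with finite mean-square gain and any side information at the receiver, because their capacity grows at most logarithmically in the power.

# 5 Conclusion

For $\epsilon<1/8$ and in the range (5), we bounded the capacity that a memoryless channel needs in order to support an $(n,M,\epsilon)$ code. The bound is exact when $M$ is an $n$th power. For $\epsilon<1/8$, it implies that the largest excess of $\ln M$ over $nC$ is $\ln\frac1{1-\epsilon}\ln n$ to leading order. This leading term remains a valid bound under one moment constraint when the mutual information is weak\* continuous.

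Three questions remain open. We have not determined how far the constant $1/8$ can be raised toward $1/e$. When $M$ is not an $n$th power, we do not know the exact least capacity; at fixed capacity, our bounds on $\ln M$ differ by $\ln\ln n+O(1)$. Finally, Theorem 4.2 does not cover several simultaneous moment constraints.

# Appendix

# A Preliminaries

The arguments in this appendix are not new. We give them in the forms needed above.

## A.1 Output measures

The next lemma is a version with costs of Kemperman's theorem [6]. It plays the role of the Kuhn-Tucker inequality [1, Thm. 4.3], but it does not require a capacity-achieving input measure.

**Lemma A.1.** *Let $c:X\to[0,\infty)$, and suppose that $A=\sup_P\{I(P)-\int c\,dP\}$, taken over finitely supported $P$, is finite. Then there is a probability measure $T$ with $D(W_x\|T)\le A+c(x)$ for all $x$.*

*Proof.* For $P=(1-\theta)P'+\theta P''$, we have

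$$I(P)=(1-\theta)\big[I(P')+D(P'W\|PW)\big]+\theta\big[I(P'')+D(P''W\|PW)\big].$$

Choose $P_k$ within $k^{-2}$ of the supremum. Taking $\theta=1/2$ and using Pinsker's inequality shows that $(P_kW)$ is Cauchy in total variation. Let $T$ be its limit.

Now take $P'=P_k$, $P''=\delta_x$, and $\theta=1/k$. Then

$$A\ge(1-\theta)(A-k^{-2})+\theta\big[D(W_x\|PW)-c(x)\big],$$

so $D(W_x\|PW)\le A+c(x)+1/k$. As $k\to\infty$, we have $PW\to T$. The lower semicontinuity of divergence completes the proof. □

## A.2 Lower tails of independent sums

For weighted Bernoulli sums and a threshold above the mean, the following inequality is contained in [9, Claim 3.2]. The capping argument is due to Han and Nie [11], and a version for general nonnegative summands appears in [12]. We include a proof because our threshold lies below the mean.

**Lemma A.2.** *Let $b>0$, and let $Z$ be a sum of independent, finitely valued variables $\zeta_i$ with $\mathbb E\zeta_i-\min\zeta_i\le b$. Let $t\in\mathbb R$ satisfy $a=\mathbb P(Z<t)>0$, and put*

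$$v=\mathbb E[t-Z\mid Z<t],\qquad L=\mathbb EZ-\mathbb E[Z\mid Z<t]\ge0 .$$

*If $v>b$, then $a\ge(1-b/v)^{L/b}$.*

*Proof.* We use induction on the total number of values of the summands. If all summands are constant, then $a=1$ and $L=0$.

Otherwise, let $\Phi=(t-Z-v)\mathbf 1_{\{Z<t\}}$. Then $\mathbb E\Phi=0$ and $\mathbb E[Z\Phi]=-\mathbb E\Phi^2\le0$. Hence some nonconstant $\zeta_i$ has $\mathbb E[\zeta_i\Phi]\le0$. Let its values be $z_1<\dots<z_l$, and put $B_0=0$ and $B_j=\mathbb E[\Phi;\zeta_i\le z_j]$. Since $B_l=0$, summation by parts gives

$$\mathbb E[\zeta_i\Phi]=-\sum_{j=1}^{l-1}B_j\,(z_{j+1}-z_j).$$

Choose $j\in\{1,\dots,l-1\}$ to maximize $B_j$. Then $B_j\ge0$ and $B_j\ge B_{j-1}$, so $\mathbb E[\Phi\mid\zeta_i=z_j]\ge0$.

Replace $\zeta_i$ by $\min\{\zeta_i,z_j\}$, and mark the new quantities with primes. Then $a'\ge a$. Also $v'\ge v$, because

$$a'(v'-v)=B_j+\mathbb P(\zeta_i>z_j)\,\mathbb E[\Phi\mid\zeta_i=z_j]\ge0 .$$

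Let $\eta=\mathbb E(\zeta_i-z_j)_+\le b$. By independence,

$$a'v'-av\le\mathbb E\big[(\zeta_i-z_j)_+;\,Z'<t\big]=\eta\,\mathbb P(Z-\zeta_i+z_j<t)\le\eta a' .$$

Put $\Delta=L-L'=\eta-(v'-v)\le b$. The last display says that $a\ge a'(1-\Delta/v)$. Since $a\le a'$, it also shows that $\Delta\ge0$. Concavity of the logarithm then gives $1-\Delta/v\ge(1-b/v)^{\Delta/b}$. By the induction hypothesis,

$$a'\ge(1-b/v')^{L'/b}\ge(1-b/v)^{L'/b}.$$

Multiplying the two bounds proves the lemma. □
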